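\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\mmd}[1]{\|#1\|_{\mathrm{MMD}}}

\begin{document}

\title{A Short Proof of Weak Convergence for the Generative Sampler Based on Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative sampler can be trained by asking that a generated state and its Markov update form an exchangeable pair. Li, Wang and Zhang measure the failure of this symmetry by a Maximum Mean Discrepancy (MMD). Their main theorem states that, within a tight family, the generated law converges weakly to the target as this loss tends to zero. Their proof combines a metrization theorem for the MMD with a truncation argument. We give a proof of a few lines that needs neither. One test function shows that every weak limit of the generated laws is reversible, and a second one shows that it is the target. Apart from basic integration and Hilbert space theory, only Prokhorov's theorem is used. The same proof covers Metropolis--Hastings steps with rejection, as well as discrete and hybrid state spaces.
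\end{abstract}

{\small
\noindent\textbf{\textit{Keywords:}} detailed balance; reversibility; maximum mean discrepancy; weak convergence

\medskip
\noindent\textbf{\textit{Mathematics Subject Classification:}} 60B10; 60J22; 46E22
}

\section{Introduction}\label{sec:introduction}

Many computations in statistical physics require samples from a distribution $\pi$ that is known only up to normalization. Markov chain methods \cite{metropolis,hastings} deliver correlated samples, whereas a trained generator \cite{noe,wu} delivers independent samples from an approximation $p_\theta$. For the second approach to be sound, a small training loss must force $p_\theta$ to be close to $\pi$.

Li, Wang and Zhang \cite{lwz} recently introduced a loss based on time reversal. They fix a transition kernel $p$ in detailed balance with $\pi$, draw $x\sim p_\theta$ and $y\sim p(x,\cdot)$, and compare the law of $(x,y)$ with that of $(y,x)$ in the Maximum Mean Discrepancy (MMD) \cite{gretton}:
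\begin{equation}\label{eq:loss}
  \mathcal{L}(\theta)=\mmd{p_\theta(x)p(x,y)-p_\theta(y)p(y,x)}^2 .
\end{equation}
Their main theorem \cite[Theorem 4.1]{lwz} says that, for a tight family $\{p_\theta\}$ and suitable kernels, $\mathcal{L}(\theta)\to0$ implies $p_\theta\to\pi$ weakly.

The proof in \cite{lwz}, which is the only earlier one we know of, has two stages. The first invokes the metrization theorem of Simon-Gabriel, Barp, Sch\"olkopf and Mackey \cite{sbsm} to show that the signed measure in \eqref{eq:loss} tends weakly to zero. That theorem rests on the density of the reproducing kernel Hilbert space in $\mathcal{C}_0$, an equicontinuity argument, and a passage from vague to weak convergence. The second stage multiplies the signed measure by the weight $\pi(y)/p(x,y)$. As this weight may be unbounded, a cutoff function and tail estimates are required.

In this paper, we pass to a limit of the laws $p_\theta$ first and apply the weight afterwards. This order has three benefits.
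\begin{itemize}
\item \textbf{No metrization theorem.} There is now one fixed signed measure that has to be shown to vanish. Testing against its own kernel embedding does this, by the Cauchy--Schwarz inequality.
\item \textbf{No truncation of the weight.} The weight is applied to an exact equality of positive measures, where unboundedness is harmless.
\item \textbf{Wider scope.} The argument is unchanged if the chain rejects some moves or the state has discrete components.
\end{itemize}

The ingredients have earlier sources. Proving convergence from tightness and identification of the limit is classical \cite[Lemma 3.4.3]{ek}. This principle was applied to kernel discrepancies by Hodgkinson, Salomone and Roosta \cite[Section 2.2]{hsr} and by Barp, Simon-Gabriel, Girolami and Mackey \cite[Section 3.1]{bsgm}, whose arguments are the closest to ours. To use the criterion of \cite{bsgm} here, one would rewrite \eqref{eq:loss} as an MMD between $p_\theta$ and $\pi$, and then prove that the new kernel is bounded, continuous and separating. We argue directly and use none of these results. The operator $T$ below comes from Stein's method of exchangeable pairs \cite{stein}, our first test function is the witness function of \cite{gretton}, and the weight is the one used in \cite[Lemma 4.2]{lwz}. Our contribution is the short route through these ideas.

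Section~\ref{sec:preliminaries} fixes the notation. Section~\ref{sec:theory} gives the proof, all of which is in Section~\ref{subsec:proof}, and then examines the hypotheses. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:definition} settles a point about the definition of strict positive definiteness and is not needed for the proof.

\section{Preliminaries}\label{sec:preliminaries}

This section recalls the objects that appear in the theorem. Throughout, $X=\R^d$, all measures are Borel, and $\mu(h)=\int h\,d\mu$. We write $\mathcal{C}_b$ for the bounded continuous functions and $\mathcal{C}_0$ for the continuous functions vanishing at infinity.

\subsection{Detailed Balance and the Net Flux}

Let $\pi$ be a probability density on $X$, identified with the measure $\pi(x)\,dx$. By a \textit{transition density} we mean a measurable function $p\ge0$ on $X^2$ with $\int p(x,y)\,dy\le1$ for all $x$. The usual case is that of equality. Any missing mass is the probability that the chain stays at $x$.

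\begin{definition}[Detailed Balance]
The pair $(\pi,p)$ is in detailed balance if
\begin{equation}\label{eq:db}
  \pi(x)p(x,y)=\pi(y)p(y,x)\qquad\text{for all }x,y\in X.
\end{equation}
\end{definition}

Let $\tau(x,y)=(y,x)$. For a probability measure $\nu$ on $X$, define its \textit{flux} and its \textit{net flux} by
\begin{equation}\label{eq:flux}
  \mu_\nu(dx,dy)=\nu(dx)\,p(x,y)\,dy,\qquad \sigma_\nu=\mu_\nu-\mu_\nu\circ\tau^{-1}.
\end{equation}
Thus $\sigma_\nu$ is the law of the forward pair minus the law of the reversed pair. Steps on which the chain stays put give both laws the same mass on the diagonal, and so they cancel.

\subsection{Maximum Mean Discrepancy}

Let $k$ be a continuous positive semidefinite kernel on the space of pairs $X^2$, and suppose that its reproducing kernel Hilbert space satisfies $\Hk\subset\mathcal{C}_0(X^2)$. Then $k$ is bounded, by the uniform boundedness principle. Hence every finite signed measure $\sigma$ on $X^2$ is a bounded linear functional on $\Hk$, represented by its \textit{embedding} $f_\sigma\in\Hk$:
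\begin{equation}\label{eq:embedding}
  \sigma(h)=\langle f_\sigma,h\rangle_k\qquad\text{for all }h\in\Hk.
\end{equation}
Taking $h=k(z,\cdot)$ gives $f_\sigma(z)=\int k(z,z')\,\sigma(dz')$, and the MMD is defined by
\begin{equation}\label{eq:mmd}
  \mmd{\sigma}^2=\|f_\sigma\|_k^2=\sigma(f_\sigma)=\iint k(z,z')\,\sigma(dz)\,\sigma(dz').
\end{equation}
In this notation, the loss \eqref{eq:loss} is $\mathcal{L}(\theta)=\mmd{\sigma_{p_\theta}}^2$. The laws $p_\theta$ need not have densities.

\begin{definition}[Integral Strict Positive Definiteness \cite{sbsm}]\label{def:ispd}
The kernel $k$ is integrally strictly positive definite if \eqref{eq:mmd} is positive for every nonzero finite signed measure $\sigma$.
\end{definition}

\begin{remark}\label{rem:definition}
This is the standard definition, and it is the hypothesis of the theorem of \cite{sbsm} on which \cite{lwz} relies. Formula (4.1) of \cite{lwz} writes it in the notation of densities. That formula must be understood to include measures, since the theorem would otherwise be false; see Appendix~\ref{app:definition}.
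\end{remark}

\subsection{Tightness}

Probability measures $\nu_n$ converge \textit{weakly} to $\nu$ if $\nu_n(\phi)\to\nu(\phi)$ for all $\phi\in\mathcal{C}_b(X)$. A family of probability measures is \textit{tight} if, for each $\varepsilon>0$, a single compact set has mass at least $1-\varepsilon$ under all of its members.

\begin{proposition}[Prokhorov {\cite[Theorem 5.1]{billingsley}}]\label{prop:prokhorov}
Every tight sequence of probability measures on $X$ has a subsequence that converges weakly to a probability measure.
\end{proposition}

\section{Theoretical Analysis}\label{sec:theory}

We first prove the theorem and then discuss its hypotheses.

\subsection{Weak Convergence to the Target}\label{subsec:proof}

The assumptions on the two kernels are those of \cite{lwz}:
\begin{itemize}
\item[(K)] $k$ is continuous and integrally strictly positive definite, and $\Hk\subset\mathcal{C}_0(X^2)$.
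\item[(P)] $p$ is a continuous, strictly positive transition density in detailed balance with $\pi$.
\end{itemize}
Both are in force in this subsection. The first lemma says that a vanishing loss makes every weak limit reversible.

\begin{lemma}\label{lem:limit}
If probability measures $\nu_n$ converge weakly to $\nu$ and $\mmd{\sigma_{\nu_n}}\to0$, then $\sigma_\nu=0$.
\end{lemma}

\begin{proof}
For $h\in\mathcal{C}_0(X^2)$ and any probability measure $\rho$, \eqref{eq:flux} gives
\[
  \sigma_\rho(h)=\rho(Th),\qquad\text{where}\quad Th(x)=\int\big[h(x,y)-h(y,x)\big]\,p(x,y)\,dy.
\]
We have $Th\in\mathcal{C}_0(X)$. For compactly supported $h$ this holds because the integrand is continuous with compact support in $X^2$. It extends to all $h$ by uniform approximation, since $\|Th\|_\infty\le2\|h\|_\infty$.

Now take $h=f_{\sigma_\nu}\in\Hk\subset\mathcal{C}_0(X^2)$. Weak convergence and the Cauchy--Schwarz inequality in \eqref{eq:embedding} yield
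\[
  \mmd{\sigma_\nu}^2=\nu(Th)=\lim_{n}\nu_n(Th)=\lim_n\sigma_{\nu_n}(h)\le\lim_n\mmd{\sigma_{\nu_n}}\,\|h\|_k=0.
\]
Hence $\sigma_\nu=0$ by Definition~\ref{def:ispd}.
\end{proof}

The second lemma says that the target is the only reversible law.

\begin{lemma}\label{lem:unique}
If $\nu$ is a probability measure with $\sigma_\nu=0$, then $\nu=\pi$.
\end{lemma}

\begin{proof}
The weight $w(x,y)=\pi(y)/p(x,y)\ge0$ satisfies $w\,d\mu_\nu=\nu(dx)\,\pi(y)\,dy$. Exchanging $x$ and $y$ preserves $w$ by \eqref{eq:db}, and preserves $\mu_\nu$ by hypothesis. So for every Borel set $A$,
\[
  \nu(A)=\int\mathbf{1}_A(x)\,w\,d\mu_\nu=\int\mathbf{1}_A(y)\,w\,d\mu_\nu=\pi(A).\qedhere
\]
\end{proof}

The theorem now follows by compactness.

\begin{theorem}[Li, Wang and Zhang {\cite[Theorem 4.1]{lwz}}]\label{th:main}
Assume \textup{(K)} and \textup{(P)}, and let $\{p_\theta\}$ be a tight family of probability measures on $X$. Then $p_\theta\to\pi$ weakly as $\mathcal{L}(\theta)\to0$.
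\end{theorem}

\begin{proof}
Otherwise there are $\phi\in\mathcal{C}_b(X)$, $\varepsilon>0$ and parameters $\theta_n$ such that $\mathcal{L}(\theta_n)\to0$ and $|p_{\theta_n}(\phi)-\pi(\phi)|\ge\varepsilon$ for all $n$. By Proposition~\ref{prop:prokhorov}, a subsequence of $(p_{\theta_n})$ has a weak limit $\nu$. Lemmas~\ref{lem:limit} and~\ref{lem:unique} give $\nu=\pi$, which contradicts $|\nu(\phi)-\pi(\phi)|\ge\varepsilon$.
\end{proof}

\subsection{Discussion on the Assumptions}

\paragraph{Metropolis--Hastings Steps.}
Suppose that $\pi$ and the proposal density $q$ are continuous and strictly positive. The accepted moves have density
\[
  p(x,y)=\min\Big\{q(x,y),\ \frac{\pi(y)}{\pi(x)}\,q(y,x)\Big\},
\]
which satisfies (P). The rejected moves cancel in the net flux. Theorem~\ref{th:main} therefore applies to a full Metropolis--Hastings step, even though its transition law may have an atom.

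\paragraph{Discrete and Hybrid Systems.}
The proof holds word for word on $X=\R^d\times F$, where $F$ is finite, $d\ge0$, and $dy$ is the product of Lebesgue measure and counting measure. When $X$ is finite and $\pi>0$, strict positivity of $p$ can be weakened to irreducibility. Indeed, Lemma~\ref{lem:limit} does not use strict positivity. Moreover, dividing $\nu(x)p(x,y)=\nu(y)p(y,x)$ by \eqref{eq:db} shows that $\nu/\pi$ has the same value at $x$ and $y$ whenever $p(x,y)>0$. So $\nu/\pi$ is constant and $\nu=\pi$. This covers single-spin flips in the Ising model.

\paragraph{Necessity of Tightness.}
On $\R^d$ with $d\ge1$, tightness cannot be dropped for any kernels satisfying (K) and (P). To see this, let $\Phi(x)$ be the embedding of $\sigma_{\delta_x}$. These vectors are bounded in $\Hk$, and $\langle\Phi(x),h\rangle_k=Th(x)\to0$ as $|x|\to\infty$ for each $h\in\Hk$. Choose points $x_j$ inductively so that $|x_j|\ge j$ and $|\langle\Phi(x_i),\Phi(x_j)\rangle_k|\le1/j$ for all $i<j$. The measures $\nu_n=\frac1n\sum_{j\le n}\delta_{x_j}$ then escape to infinity, while
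\[
  \mmd{\sigma_{\nu_n}}^2=\frac1{n^2}\sum_{i,j\le n}\langle\Phi(x_i),\Phi(x_j)\rangle_k\le\frac{\sup_x\|\Phi(x)\|_k^2+2}{n}\longrightarrow0 .
\]

\section{Conclusion}\label{sec:conclusion}

We have reduced the convergence theorem of \cite{lwz} to two short observations: a weak limit of laws with vanishing loss has no net flux, and a law with no net flux is the target. Like the original proof, ours gives no rate of convergence. It also leaves open whether training with the surrogate gradient of \cite{lwz} drives the loss to zero.

\appendix

\section{The definition of strict positive definiteness}\label{app:definition}

Here we justify Remark~\ref{rem:definition}. Consider the weaker requirement that
\begin{equation}\label{eq:weak}
  \iint k(z,z')\,g(z)\,g(z')\,dz\,dz'>0
\end{equation}
for every measurable function $g$ that is not almost everywhere zero and for which the integral converges absolutely.

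For a bounded continuous positive semidefinite kernel of the form $k(z,z')=\psi(z-z')$, this already implies Definition~\ref{def:ispd}. Indeed, suppose that $f_\sigma=\psi*\sigma=0$, and let $\gamma$ be a Gaussian density. The integrable function $g=\sigma*\gamma$ satisfies $\psi*g=0$, so $g=0$ by \eqref{eq:weak}. Since the Fourier transform of $\gamma$ has no zeros, $\sigma=0$. The distinction therefore does not affect the Gaussian, Laplacian, Mat\'ern and inverse multiquadric kernels named in \cite{lwz}. For general kernels it does matter.

\begin{proposition}
Theorem~\ref{th:main} becomes false if Definition~\ref{def:ispd} is replaced by \eqref{eq:weak}, even when $\pi$ and all the $p_\theta$ are Gaussian densities.
\end{proposition}

\begin{proof}
Let $d=1$, let $\pi$ be the standard normal density, and let $p(x,y)=\pi(y)$. Then (P) holds. The measure $\sigma=\sigma_{\delta_0}=\delta_0\otimes\pi-\pi\otimes\delta_0$ is nonzero and is carried by the coordinate axes.

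On $\R^2$ put $a(z)=e^{-|z|^2}$ and $k_0(z,z')=a(z-z')$. The embedding $E(\eta)=a*\eta$ of finite signed measures into $\mathcal{H}_{k_0}$ is injective, again by the Fourier transform. Let $u=E(a\sigma)/\|E(a\sigma)\|_{k_0}$, so that $|u|\le1$, and define
\[
  k(z,z')=a(z)\,a(z')\,\big[2+k_0(z,z')-u(z)u(z')\big].
\]
The bracket lies in $[1,4]$. Whenever $a\eta$ is a finite signed measure,
\begin{equation}\label{eq:energy}
  \iint k\,d\eta\,d\eta=2\,\eta(a)^2+\Big(\|E(a\eta)\|_{k_0}^2-\langle E(a\eta),u\rangle_{k_0}^2\Big).
\end{equation}
By the Cauchy--Schwarz inequality, the term in parentheses is nonnegative, and it vanishes exactly when $a\eta$ is a multiple of $a\sigma$. Thus $k$ is a continuous positive semidefinite kernel. Each $h\in\Hk$ is continuous with $|h|\le2\|h\|_k\,a$, so $\Hk\subset\mathcal{C}_0$.

If the integral in \eqref{eq:weak} converges absolutely, then $ag$ is integrable, because $k(z,z')\ge a(z)a(z')$. A nonzero measure $ag\,dz$ is not a multiple of the singular measure $a\sigma$. Hence \eqref{eq:weak} follows from \eqref{eq:energy}. On the other hand, $a\circ\tau=a$ gives $\sigma(a)=0$, so \eqref{eq:energy} shows that $\mmd{\sigma}=0$.

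Finally, take the tight family $p_\theta=\mathcal{N}(0,\theta^2)$ with $0<\theta\le1$. Let $\xi,\xi',Y,Y'$ be independent standard normal variables, and put $Z=(\theta\xi,Y)$ and $Z'=(\theta\xi',Y')$. By bounded convergence, as $\theta\to0$,
\[
  \mathcal{L}(\theta)=\mathbb{E}\big[k(Z,Z')-2k(Z,\tau Z')+k(\tau Z,\tau Z')\big]\longrightarrow\mmd{\sigma}^2=0 .
\]
However, $p_\theta\to\delta_0\ne\pi$.
\end{proof}

\end{document}
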